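# The Critical Inner Tolerance of Inexact Preconditioned Iterations, and the Cost of Exceeding It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Golub and Overton bounded the error of the Chebyshev method when each system with the preconditioner $M$ is solved to a Euclidean relative residual $\delta$. Their bound deteriorates with the condition number of $M$. We determine how much of this deterioration a different outer method can avoid, in the worst case over systems of any order and over inner solvers.

Let $M$ be symmetric positive definite with condition number at most $K$. Let the splitting be symmetric or skew-symmetric, with exact Chebyshev convergence factor at most $\rho$. We show that a uniformly convergent outer iteration of flexible Krylov type exists if and only if
$$\rho\cdot\frac{\delta}{1+\sqrt{1-\delta^2}}\cdot\sqrt K<1 .$$
When this fails, all such iterations can stagnate completely for any prescribed number of steps.

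We then admit arbitrary randomized algorithms that use inner solves and $K^{o(1)}$ matrix-vector products per solve. For fixed $\rho$ and $\delta$, the least number of solves that reduces the error by a factor $\tau$ is asymptotic to $(\log\tau/\log\rho)\cdot\log\sqrt K/\log(1/\delta)$ as $K\to\infty$ and $\tau\to0$. The inexact Chebyshev method with iterative refinement attains this count.

## 1. INTRODUCTION

An inner iteration is usually stopped by a test on the Euclidean norm of its residual, which is easy to compute. The outer iteration, however, contracts in a norm defined by the preconditioner $M$. In the analysis of Golub and Overton (1987), passing between these norms costs a factor as large as $\sqrt{\kappa(M)}$, where $\kappa$ denotes the condition number. For a discretized differential equation, the tolerance covered by their theorem therefore shrinks with the mesh size, however good the preconditioner is. We ask whether this loss comes from the proof, from the Chebyshev method, or from the stopping test. We show that it comes from the test, and we measure it sharply.

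Later work has treated particular outer methods. Giladi, Golub and Keller (1998) studied the choice of tolerances for the Chebyshev method. Golub and Ye (1999) and Notay (2000) analyzed inexact and flexible conjugate gradients. For the flexible GMRES method of Saad (1993), Güttel and Nyman (2026a) gave a sharp bound when $M=A$. They also gave sufficient conditions for convergence when the Euclidean field of values of $AM^{-1}$ excludes the origin (2026b).

The closest lower bound for a whole class of methods is due to Vasin and Gasnikov (2026). Their model corresponds to $M=I$, and they show that relative errors slow down every method satisfying a span condition. The two norms then coincide, and convergence remains possible for all $\delta<1$. For exact matrix-vector products, lower bounds were proved by Nemirovsky and Yudin (1983) for deterministic algorithms, and by Dereziński, Epperly and Meyer (2026) and Shamir (2026) for randomized ones. None of these lower bounds involves $\kappa(M)$.

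Section 2 gives, for a general nonsymmetric splitting, a method that converges below a certain tolerance, together with a criterion for stagnation. Sections 3 and 4 show that this tolerance is exactly critical for symmetric and for skew-symmetric splittings. Section 5 proves a lower bound for arbitrary algorithms based on solves and products, including those with warm starts or recycling. In Section 6 we use it to find, asymptotically, the least total number of inner solves. Section 7 exhibits the stagnation in a standard difference equation.

Arithmetic is exact throughout. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|e\|_M=\|M^{1/2}e\|$.

## 2. THE GENERAL INEXACT ITERATION

Consider a real system $Ax=b$ with $A=M-N$, where $M$ is symmetric positive definite and $\kappa(M)\le K$. An *inner solver of tolerance* $\delta\in(0,1)$ is any rule which, given $r$, returns a vector $z$ with
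$$Mz=r+q,\qquad \|q\|\le\delta\|r\|. \tag{2.1}$$
It may be nonlinear and may change from call to call. Put
$$d=\frac{\delta}{1+\sqrt{1-\delta^2}},\qquad\text{so that}\qquad \delta=\frac{2d}{1+d^2},\quad \sqrt{1-\delta^2}=\frac{1-d^2}{1+d^2}. \tag{2.2}$$

Write $e_k=x-x_k$ and $r_k=Ae_k$. By a *flexible Krylov method* we mean one which obtains $z_k$ by applying the inner solver to a vector $\tilde r_k$, where
$$\tilde r_k\in\operatorname{span}\{r_0,Az_0,\dots,Az_{k-1}\},\qquad x_k\in x_0+\operatorname{span}\{z_0,\dots,z_{k-1}\}. \tag{2.3}$$
The coefficients may be chosen in any way. This includes the inexact Chebyshev, Richardson and conjugate gradient methods, and flexible GMRES.

A method is *uniformly convergent* on a class of systems if the supremum of $\|e_k\|_M/\|e_0\|_M$ tends to zero as $k\to\infty$. The supremum is taken over the class, over $e_0\neq0$, and over all inner solvers of tolerance $\delta$.

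Let
$$H=M^{-1/2}AM^{-1/2},\qquad T=AM^{-1}=M^{1/2}HM^{-1/2}.$$
For the convergence analysis we assume only that, for some $\alpha>0$ and $0<\rho<1$,
$$\|I-\alpha H\|\le\frac{2\rho}{1+\rho^2}. \tag{2.4}$$
Let $\mathcal D$ be the disc $|1-\alpha\lambda|\le2\rho/(1+\rho^2)$. Its real diameter has the end points
$$\lambda_\pm=\frac{(1\pm\rho)^2}{\alpha(1+\rho^2)}>0 .$$
The inequality of von Neumann (1951) states that $\|f(X)\|\le\max_{|w|\le1}|f(w)|$ if $\|X\|\le1$ and $f$ is rational with no pole in the closed unit disc. Hence, for rational $f$ with no pole in $\mathcal D$,
$$\|f(T)\|\le\sqrt K\,\|f(H)\|\le\sqrt K\max_{\mathcal D}|f| . \tag{2.5}$$

The inner errors will reach the outer residual through the functions
$$f_u(\lambda)=\frac{u\lambda}{1-u+u\lambda}.$$
A direct use of (2.5) on $f_u$ is wasteful. The sharp bound is obtained by first centring its range.

**LEMMA 1** *If $\rho d\sqrt K\le1$, then $\|f_u(T)\|\le1/\delta$ for $0\le u\le1$.*

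*Proof* The cases $u=0,1$ are trivial. Otherwise let $t=(1-u)/u>0$. The function $\delta f_u(\lambda)=\delta\lambda/(t+\lambda)$ maps $\mathcal D$ onto the disc with diameter $[y_-,y_+]\subset(0,1)$, where $y_\pm=\delta\lambda_\pm/(t+\lambda_\pm)$.

By continuity there is an $a\in(y_-,y_+)$ for which $\phi(y)=(y-a)/(1-ay)$ takes opposite values $\pm\xi$ at $y_\pm$, with $0<\xi<1$. Then $\phi\circ(\delta f_u)$ maps $\mathcal D$ onto the disc of radius $\xi$ about the origin. Since $\phi$ preserves the quantity $(y_+-y_-)/(1-y_+y_-)$,
$$
\begin{aligned}
\frac{2\xi}{1+\xi^2}=\frac{y_+-y_-}{1-y_+y_-}
&=\frac{\delta(\lambda_+-\lambda_-)}{\lambda_++\lambda_-+t+(1-\delta^2)\lambda_+\lambda_-/t}\\
&\le\frac{\delta(\lambda_+-\lambda_-)}{\lambda_++\lambda_-+2\sqrt{(1-\delta^2)\lambda_+\lambda_-}}\\
&=\frac{2\delta\rho}{1+\rho^2+(1-\rho^2)\sqrt{1-\delta^2}}=\frac{2\rho d}{1+\rho^2d^2}.
\end{aligned}
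$$
Thus $\xi\le\rho d$, and (2.5) shows that $Y=\phi(\delta f_u(T))$ has norm at most one. Now $\delta f_u(T)=(Y+aI)(I+aY)^{-1}$, and for every vector $v$
$$\|(I+aY)v\|^2-\|(Y+aI)v\|^2=(1-a^2)(\|v\|^2-\|Yv\|^2)\ge0 .$$
Therefore $\|\delta f_u(T)\|\le1$. □

We need an iteration that involves only values of $u$ close to $[0,1]$. For an integer $\ell\ge2$ let
$$h_\ell=\sum_{j=1}^\ell\frac1j,\qquad \omega_j=\frac1{jh_\ell},\qquad u_\ell(w)=\sum_{j=1}^\ell\omega_jw^j .$$

**LEMMA 2** *For $|w|\le1$, the distance from $u_\ell(w)$ to $[0,1]$ is at most $4/h_\ell$.*

*Proof* With $\beta=1-1/\ell$ we have
$$|h_\ell u_\ell(w)+\log(1-\beta w)|\le\sum_{j\le\ell}\frac{1-\beta^j}{j}+\sum_{j>\ell}\frac{\beta^j}{j}\le2 .$$
The number $-\log(1-\beta w)$ has real part in $[-\log2,\log\ell]$ and imaginary part in $[-\pi/2,\pi/2]$. Since $\log\ell\le h_\ell$, it lies within distance $2$ of $[0,h_\ell]$. □

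Define the *harmonic averaging method* by
$$x_k=\sum_{j=1}^{\ell}\omega_j\,(x_{k-j}+z_{k-j}),\qquad k=1,2,\dots, \tag{2.6}$$
where $z_i$ is the output of the inner solver for $r_i$, and $x_i+z_i$ is read as $x_0$ when $i<0$. This is a stationary multistep method of the general kind studied by Niethammer and Varga (1983), and it satisfies (2.3). We analyze it by the small-gain argument of Zames (1966); see Gannot (2022) for frequency-domain analysis of inexact gradient methods.

Suppose that $\rho d\sqrt K<1$. Choose $\delta<\delta_1<\delta_2<1$ so that the hypothesis of Lemma 1 still holds for $\delta_2$. The function $1-u+u\lambda$ has no zero on the compact set $[0,1]\times\mathcal D$. By Lemma 1, uniform continuity, and (2.5) applied to differences $f_u-f_{u'}$, there are a constant $c_0>0$ and an open complex neighbourhood $U$ of $[0,1]$ such that
$$|1-u+u\lambda|\ge c_0,\qquad \|f_u(T)\|\le1/\delta_1\qquad(u\in U,\ \lambda\in\mathcal D). \tag{2.7}$$
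Both depend only on $\alpha,\rho,\delta$ and $K$. For large $\ell$, Lemma 2 shows that $u_\ell$ maps the closed unit disc into $U$. It then maps a larger disc $|w|\le1/\vartheta$ into $U$, for some $\vartheta<1$.

For $i\ge0$ the residual of $x_i+z_i$ is $(I-T)r_i-Tq_i$. Introduce the formal series $r(w)=\sum r_kw^k$ and $q(w)=\sum q_kw^k$, and the polynomial $v(w)=\sum_{k<\ell}(\omega_{k+1}+\dots+\omega_\ell)w^k$. Then (2.6) gives
$$r(w)=v(w)\,[I-u_\ell(w)(I-T)]^{-1}r_0-f_{u_\ell(w)}(T)\,q(w). \tag{2.8}$$

Let $[r]_m^2=\sum_{k\le m}\vartheta^{-2k}\|r_k\|^2$, and define $[q]_m$ likewise. Truncating $q(w)$ at degree $m$ does not change the coefficients of (2.8) up to degree $m$. Parseval's identity on $|w|=1/\vartheta$, with (2.5), (2.7) and (2.1), therefore yields
$$[r]_m\le C_1\|r_0\|+\delta_1^{-1}[q]_m\le C_1\|r_0\|+(\delta/\delta_1)[r]_m ,$$
where $C_1=c_0^{-1}\sqrt K\max_{|w|=1/\vartheta}|v(w)|$. Hence
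$$\|r_m\|\le C_1(1-\delta/\delta_1)^{-1}\vartheta^m\|r_0\| .$$
Since $r_k=M^{1/2}HM^{1/2}e_k$, passing to the $M$-norm of the error costs a factor of at most $\sqrt K\lambda_+/\lambda_-$. We have proved:

**THEOREM 1** *Assume (2.4), $\kappa(M)\le K$ and $\rho d\sqrt K<1$. There are $\ell$, $C$ and $\vartheta<1$, depending only on $\alpha,\rho,\delta$ and $K$, such that the method (2.6) satisfies*
$$\|e_k\|_M\le C\vartheta^k\|e_0\|_M$$
*for every inner solver of tolerance $\delta$.* □

The required $\ell$ may be very large when $\rho d\sqrt K$ is close to one. We use (2.6) to locate the limit of convergence and make no claim about its efficiency.

For the opposite direction we use fixed linear solvers
$$z=M^{-1}Gr,\qquad\|G-I\|\le\delta . \tag{2.9}$$
Eigenvalues equally spaced on a circle about the origin are a familiar cause of stagnation; see Nachtigal, Reddy and Trefethen (1992). Direct sums of perturbed blocks of order two are also used by Vasin and Gasnikov (2026). We need the following version of these ideas.

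**LEMMA 3** *Let $R>0$ and $\theta_l=(2l-1)\pi/(2\nu)$. For $l=1,\dots,\nu$, let $A_l,M_l,G_l$ be real matrices of order two, with $M_l$ symmetric positive definite, $\|G_l-I\|\le\delta$, and*
$$\det(A_lM_l^{-1}G_l)=R^2,\qquad\operatorname{tr}(A_lM_l^{-1}G_l)=2R\cos\theta_l .$$
*Let $A,M,G$ be the direct sums in which each block occurs twice. There is an $e_0\ne0$ for which every flexible Krylov method with the solver (2.9) has $\|e_k\|_M\ge\|e_0\|_M$ for all $k<2\nu$.*

*Proof* By (2.3) and induction, $e_k=g(M^{-1}GA)e_0$ for a real polynomial $g(\lambda)=\sum g_j\lambda^j$ of degree at most $k$, with $g_0=1$.

The matrix $M_l^{-1}G_lA_l$ is similar to $A_lM_l^{-1}G_l$, so it has the eigenvalue $Re^{i\theta_l}$. Let $v_l$ be a corresponding eigenvector with $v_l^*M_lv_l=1$. Take the components of $e_0$ in the two copies of block $l$ to be $\operatorname{Re}v_l$ and $\operatorname{Im}v_l$. Then $\|e_0\|_M^2=\nu$. Conjugate symmetry and discrete orthogonality give, for $k<2\nu$,
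$$\|e_k\|_M^2=\sum_{l=1}^{\nu}|g(Re^{i\theta_l})|^2=\frac12\sum_{l=1}^{2\nu}|g(Re^{i\theta_l})|^2=\nu\sum_jg_j^2R^{2j}\ge\nu .\qquad\square$$

If we normalize by $\|A_lv_l\|=1$ instead, the same proof gives $\|r_k\|\ge\|r_0\|$.

## 3. THE SYMMETRIC ITERATION

For $0<\sigma<1$, let $\mathcal P_+(\sigma,K)$ be the class of systems, of any order, in which $N$ is symmetric, $\kappa(M)\le K$, and $M^{-1}N$ has spectral radius at most $\sigma$. The exact Chebyshev convergence factor is
$$\rho=\rho_+(\sigma)=\frac{\sigma}{1+\sqrt{1-\sigma^2}} .$$
Since $\sigma=2\rho/(1+\rho^2)$, condition (2.4) holds with this $\rho$ and $\alpha=1$.

To show that Theorem 1 is sharp, let $\chi\ge1$ and take
$$M_0=\begin{bmatrix}1&0\\0&\chi^2\end{bmatrix},\quad N_0=\sigma\chi\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad G(\psi)=I+\delta\begin{bmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{bmatrix}. \tag{3.1}$$
The eigenvalues of $M_0^{-1}N_0$ are $\pm\sigma$, and $\|G(\psi)-I\|=\delta$. With $T_0=I-N_0M_0^{-1}$,
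$$\det(T_0G)=(1-\sigma^2)(1-\delta^2)=:R^2,\qquad\operatorname{tr}(T_0G)=2-\sigma\delta(\chi+\chi^{-1})\sin\psi .$$
The determinant does not depend on $\psi$. At $\psi=0$ the trace exceeds $2R$. At $\psi=\pi/2$, substituting (2.2) and the corresponding formulas for $\sigma$ gives
$$\operatorname{tr}(T_0G)+2R=\frac{4(1-\rho d\chi)(1-\rho d/\chi)}{(1+\rho^2)(1+d^2)} . \tag{3.2}$$
If $\rho d\chi\ge1$, this is not positive, so the trace takes every value in $[-2R,2R]$. Lemma 3 then applies for every $\nu$. Taking $\chi=\sqrt K$, we obtain:

**THEOREM 2** *Let $\rho=\rho_+(\sigma)$. A flexible Krylov method that is uniformly convergent on $\mathcal P_+(\sigma,K)$ at tolerance $\delta$ exists if and only if*
$$\rho\,d\,\sqrt K<1 . \tag{3.3}$$
*If (3.3) holds, the method (2.6) converges geometrically for a suitable $\ell$. If it fails, then for every $\nu$ there are a system of order $4\nu$ in the class, a fixed linear solver of tolerance $\delta$, and an $e_0\neq0$, such that every flexible Krylov method has $\|e_k\|_M\ge\|e_0\|_M$ for all $k<2\nu$.* □

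Thus every $\delta<1$ is admissible when $\rho\sqrt K\le1$. Otherwise the condition is $\delta<\delta_*$, where
$$\delta_*=\frac{2\rho\sqrt K}{1+\rho^2K}. \tag{3.4}$$
In the stagnating example $M^{-1}A$ has only two distinct eigenvalues, so the conjugate gradient method with exact solves would terminate in two steps.

## 4. THE SKEW-SYMMETRIC ITERATION

For $\sigma>0$, define $\mathcal P_-(\sigma,K)$ in the same way, with $N$ skew-symmetric. The exact Chebyshev factor is now
$$\rho=\rho_-(\sigma)=\frac{\sigma}{1+\sqrt{1+\sigma^2}},\qquad\text{so that}\qquad\sigma=\frac{2\rho}{1-\rho^2},\quad\sqrt{1+\sigma^2}=\frac{1+\rho^2}{1-\rho^2}.$$
The matrix $H$ is normal, with eigenvalues on the segment joining $1\pm i\sigma$. For $\alpha=1/(1+\sigma^2)$ this gives
$$\|I-\alpha H\|\le\frac{\sigma}{\sqrt{1+\sigma^2}}=\frac{2\rho}{1+\rho^2}.$$
So (2.4) again holds with $\rho$ equal to the Chebyshev factor.

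For the example, keep $M_0$ and take
$$N_0=\sigma\chi\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad G(\psi)=\sqrt{1-\delta^2}\begin{bmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{bmatrix},\quad|\psi|\le\arcsin\delta .$$
Then $\|G-I\|^2=2-\delta^2-2\sqrt{1-\delta^2}\cos\psi\le\delta^2$, and
$$\det(T_0G)=(1+\sigma^2)(1-\delta^2)=:R^2,$$
$$\operatorname{tr}(T_0G)=\sqrt{1-\delta^2}\,\bigl[2\cos\psi-\sigma(\chi+\chi^{-1})\sin\psi\bigr].$$
At $\psi=\arcsin\delta$ we find
$$\operatorname{tr}(T_0G)+2R=\sqrt{1-\delta^2}\;\frac{4(1-\rho d\chi)(1-\rho d/\chi)}{(1-\rho^2)(1+d^2)} .$$
If $\rho d\chi\ge1$, the trace at this end point is at most $-2R$. The traces at the two end points have a positive sum, so the other exceeds $2R$. Lemma 3 applies as before.

**THEOREM 3** *All statements of Theorem 2 hold for $\mathcal P_-(\sigma,K)$, with $\rho=\rho_-(\sigma)$.* □

We can now compare with Golub and Overton (1987, Theorem 2 and Section 4). They prove that, on either class, the inexact Chebyshev method with their parameters $\alpha=1$ and $|\mu|=1/\sigma$ satisfies
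$$\|e_k\|_M\le\frac{\cosh k\varphi+(\epsilon/\sigma)\sinh k\varphi/\sinh\varphi}{|c_k|}\,\|e_0\|_M ,$$
where
$$\cosh\varphi=1+\epsilon/\sigma,\qquad\epsilon=\delta\|M^{-1/2}\|\,\|AM^{-1/2}\|\le\delta\sqrt K\,\|H\| .$$
Here $c_k$ is the Chebyshev polynomial of degree $k$ evaluated at $\mu$, so $|c_k|\ge(\rho^{-k}-\rho^k)/2$. Since $\cosh\varphi-1\le\sinh\varphi$, it follows that
$$\|e_k\|_M\le\frac{2}{1-\rho^2}\,(\rho e^{\varphi})^k\,\|e_0\|_M . \tag{4.1}$$

This guarantees convergence for $\delta<\delta_{\rm GO}$, where $\delta_{\rm GO}\sqrt K$ equals $(1-\sigma)/(1+\sigma)$ on $\mathcal P_+$ and $1-\sigma/\sqrt{1+\sigma^2}$ on $\mathcal P_-$. Both expressions vanish as $\rho\to1$. By (3.4), a different outer method removes these spectral factors, but no flexible Krylov method removes the factor $K^{-1/2}$. Table I evaluates the formulas.

**TABLE I** (TOLERANCES FOR $K=10^4$)

| Splitting | $\sigma$ | $\delta_{\rm GO}$ | $\delta_*$ |
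|---|---|---|---|
| symmetric | 0.5 | 3.3E-3 | 7.5E-2 |
| symmetric | 0.9 | 5.3E-4 | 3.2E-2 |
| symmetric | 0.99 | 5.0E-5 | 2.3E-2 |
| skew-symmetric | 0.5 | 5.5E-3 | 8.5E-2 |
| skew-symmetric | 2 | 1.1E-3 | 3.2E-2 |
| skew-symmetric | 10 | 5.0E-5 | 2.2E-2 |

## 5. A LOWER BOUND FOR ARBITRARY OUTER ALGORITHMS

An algorithm that multiplies by $M$ can compute the inner residual and pass it back to the solver. It then violates (2.3), and it can converge for every $\delta<1$. One might hope that warm starts or recycling would let it pay for $K$ only once. We show that in the worst case it pays at every stage.

By an *algorithm* we now mean any procedure, possibly randomized, which is given $b$ and the parameters, and which learns about the system through two operations:

- a *solve* applies the inner solver to a vector of its choice;
- a *product* returns both $My$ and $Ny$ for a vector $y$ of its choice.

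All other computation is free. The relative error of its output $\tilde x$ is $\|x-\tilde x\|_M/\|x\|_M$.

Let $E_t$ be the span of the first $t$ coordinate vectors. Banded matrices enlarge these spaces slowly, which is the basis of the classical tridiagonal lower bounds; see Nesterov (2004). The next lemma, proved in Appendix A, transfers this property to arbitrary algorithms.

**LEMMA 4** *Take a system in $\mathcal P_\pm(\sigma,K)$ with $M$ and $N$ tridiagonal and $0\ne b\in E_1$. Let $B$ have lower bandwidth at most $\beta$ and satisfy $\|I-MB\|\le\delta$. Put*
$$\Delta=\min\{\|x-y\|_M/\|x\|_M:\ y\in E_{1+\beta s+p}\}.$$
*For every algorithm using at most $s$ solves and $p$ products, there are a system in the same class and a fixed linear solver of tolerance $\delta$ on which the relative error is at least $3\Delta/4$ with probability at least $0.9$.*

We shall replace each unknown of the classical example by a block of $L$ unknowns. An exact solve crosses such a block at once, whereas our inexact solver needs many calls to do so.

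Fix $0<\eta\le1$ and positive integers $J$ and $L$. Let $\zeta=\delta^{1/J}$, and let $S$ be the matrix of order $L$ with ones on the subdiagonal and zeros elsewhere. Define
$$M_1=(I-\zeta S)\,\Gamma\,(I-\zeta S^T),\qquad\Gamma=\operatorname{Diag}(1,\dots,1,\gamma),\qquad\gamma=\eta(1-\zeta^2)\zeta^{2L-2}.$$
This matrix is tridiagonal and positive definite, and $\kappa(M_1)\le(1+\zeta)^2/((1-\zeta)^2\gamma)$. Hence $\kappa(M_1)\le K$ provided that
$$K\,\zeta^{2L-2}\ge\frac{2}{\eta(1-\zeta)^3}. \tag{5.1}$$

For the solver on one block take
$$B_1=M_1^{-1}(I-\zeta^JS^J)=(I-\zeta S^T)^{-1}\Gamma^{-1}\sum_{i=0}^{J-1}\zeta^iS^i .$$
The first form shows that $\|I-M_1B_1\|\le\delta$. The second shows that $B_1$ has lower bandwidth at most $J-1$. This solver is an ordinary inner iteration: it performs $J$ stationary steps with the upper bidiagonal preconditioner $\Gamma(I-\zeta S^T)$.

Let $u$ and $v$ be the positive multiples of the first and last coordinate vectors for which $\hat u=M_1^{-1/2}u$ and $\hat v=M_1^{-1/2}v$ have unit length. The $(1,1)$, $(1,L)$ and $(L,L)$ entries of $M_1^{-1}$ are
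$$\sum_{i=0}^{L-2}\zeta^{2i}+\frac{\zeta^{2L-2}}{\gamma},\qquad\frac{\zeta^{L-1}}{\gamma},\qquad\frac1\gamma .$$
Consequently $c=\hat u^T\hat v$ is positive, and
$$1\le c^{-2}=1+\gamma\zeta^{2-2L}\sum_{i=0}^{L-2}\zeta^{2i}\le1+\eta . \tag{5.2}$$

We now join $\nu$ blocks end to end. Let $Z$ be the analogue of $S$ of order $\nu$, let $h=\sigma/2$, and set
$$M=I\otimes M_1,\qquad B=I\otimes B_1,\qquad N=h\,(Z\otimes uv^T\pm Z^T\otimes vu^T).$$
Here and below, the upper sign refers to $\mathcal P_+$ and the lower to $\mathcal P_-$. Both $M$ and $N$ are tridiagonal. Also
$$H=I-h\,(Z\otimes\hat u\hat v^T\pm Z^T\otimes\hat v\hat u^T),$$
so $\|I-H\|\le\sigma$. Under (5.1), the system therefore belongs to $\mathcal P_\pm(\sigma,K)$.

It remains to find a solution that decays slowly from block to block. For $\lambda>0$ let
$$F(\lambda)=I-h\lambda^{-1}\hat u\hat v^T\mp h\lambda\,\hat v\hat u^T .$$
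The determinant formula for a perturbation of rank two gives
$$\det F(\lambda)=1-hc\,(\lambda^{-1}\pm\lambda)\mp h^2(1-c^2).$$
This vanishes when $\lambda^{-1}\pm\lambda=2/\sigma'$, and in particular at $\lambda=\rho_\pm(\sigma')$, where
$$\sigma'=\frac{\sigma c}{1\mp h^2(1-c^2)} .$$
In the symmetric case $\sigma'\le\sigma<1$, because $c\le1-(1-c^2)/4$. So $0<\lambda<1$ in both cases. By (5.2) we have $c^{-1}\le1+\eta/2$ and $c^{-1}-c\le\eta$. Since $\rho_\pm$ is increasing,
$$\lambda\ge\rho_\eta:=\rho_\pm\!\left(\frac{\sigma}{1+\eta(2+\sigma^2)/4}\right). \tag{5.3}$$

Let $y$ be a unit null vector of $F(\lambda)$, and let $\xi$ have the blocks $y,\lambda y,\dots,\lambda^{\nu-1}y$. The interior blocks of $H\xi$ vanish. Its first block is $h\lambda^{-1}(\hat v^Ty)\hat u$, and its last is $\pm h\lambda^\nu(\hat u^Ty)\hat v$.

Let $b\in E_1$ have first block $h\lambda^{-1}(\hat v^Ty)u$ and all other blocks zero. The solution $x$ then satisfies
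$$\|M^{1/2}x-\xi\|\le h\lambda^\nu\|H^{-1}\| .$$
Here $\|H^{-1}\|$ is at most $1/(1-\sigma)$ on $\mathcal P_+$ and at most $1$ on $\mathcal P_-$. The right side thus tends to zero as $\nu\to\infty$, and in particular $b\neq0$. For fixed $j$, the $M$-norm of the part of $x$ beyond block $j$, divided by $\|x\|_M$, tends to $\lambda^j$.

Take $j=1+\lfloor((J-1)s+p)/L\rfloor$. Every vector in $E_{1+(J-1)s+p}$ vanishes beyond block $j$, and $M$ is block diagonal. Hence $\Delta\ge\frac23\lambda^j$ for large $\nu$, and Lemma 4 gives:

**THEOREM 4** *Let $0<\eta\le1$, let $J$ and $L$ be positive integers, and suppose that (5.1) holds with $\zeta=\delta^{1/J}$. For either class $\mathcal P_\pm(\sigma,K)$, and every algorithm using at most $s$ solves and $p$ products, there are a system in the class and a fixed linear solver of tolerance $\delta$ such that, with probability at least $0.9$,*
$$\frac{\|x-\tilde x\|_M}{\|x\|_M}\ \ge\ \frac12\,\rho_\eta^{\,1+((J-1)s+p)/L}, \tag{5.4}$$
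*where $\rho_\eta$ is given by (5.3).* □

The theorem places no restriction on $s$ or $p$. It therefore limits the asymptotic rate of convergence at a fixed $K$, as well as the initial progress.

## 6. ON THE LEAST TOTAL NUMBER OF INNER SOLVES

Fix $\sigma$ and one of the two classes, and let $\rho=\rho_\pm(\sigma)$. The products must be limited in some way, since products alone can solve the system. For $P\ge1$, let $W$ be the least $s$ for which some algorithm, using at most $s$ solves and $Ps$ products, has relative error at most $\tau$ with probability at least $1/2$. This is required for every system in the class and every solver of tolerance $\delta$.

Let $W_0=\log\tau/\log\rho$, the asymptotic number of steps of the exact Chebyshev method. We let $K\to\infty$ and $\tau\to0$, at any relative speed, in two regimes.

Case 1: $\delta$ is fixed and $P=K^{o(1)}$.

Case 2: $\delta=K^{-1/(2t)}$, where $t>0$ is fixed and is not an integer, and $P=1$.

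For the upper bound, use $m$ steps of iterative refinement on each inner system of the Chebyshev method. This replaces $\delta$ by $\delta^m$. One product after each solve is enough to update both the inner and the outer residual. If $\delta^m\sqrt K\to0$, then $\varphi\to0$ in (4.1), and so
$$W\le(1+o(1))\,m\,W_0 .$$
In Case 1, take the least $m$ with $\delta^m\sqrt K\le1/\log K$. Then $m\sim\log\sqrt K/\log(1/\delta)$. In Case 2, take $m=\lceil t\rceil$.

For the lower bound, set $\eta=1/\log K$, so that $\rho_\eta\to\rho$. For a successful algorithm the right side of (5.4) cannot exceed $\tau$. Hence, whenever (5.1) holds,
$$W\ge\frac{L}{J-1+P}\left(\frac{\log2\tau}{\log\rho_\eta}-1\right)=(1-o(1))\,\frac{L}{J-1+P}\,W_0 . \tag{6.1}$$

In Case 1, take $J=\lceil P\log K\rceil$, so that $J-1+P\sim J$. Since $1-\zeta\ge(1-\delta)/J$, the right side of (5.1) is $K^{o(1)}$. Thus $L=1$ satisfies (5.1) for large $K$. Let $L$ be the largest integer that does. Then $\delta^{2L/J}=\zeta^{2L}\le K^{-1+o(1)}$, so
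$$\frac LJ\ge(1-o(1))\frac{\log\sqrt K}{\log(1/\delta)} .$$

In Case 2, take $J=1$ and $L=\lceil t\rceil$. The left side of (5.1) is $K^{1-(L-1)/t}$, a positive power of $K$, while the right side is $O(\log K)$. So (5.1) holds for large $K$.

In both cases (6.1) matches the upper bound, and we have:

**THEOREM 5** *On either class $\mathcal P_\pm(\sigma,K)$, with $\sigma$ fixed, as $K\to\infty$ and $\tau\to0$,*
$$W\sim\frac{\log\tau}{\log\rho}\cdot\frac{\log\sqrt K}{\log(1/\delta)}\quad\text{in Case 1},\qquad\qquad W\sim\lceil t\rceil\,\frac{\log\tau}{\log\rho}\quad\text{in Case 2}.$$
*Both counts are attained asymptotically by the inexact Chebyshev method with iterative refinement.* □

Golub and Overton (1987, Section 6) ask how to minimize the total number of inner steps when each step reduces the inner residual by a fixed factor. If we regard one such step as a solve, Case 1 answers the worst-case form of this question to leading order. It is optimal to run each inner iteration to a relative residual of $1/(\sqrt K\log K)$ and to use the exact Chebyshev parameters. Varying the tolerances, underestimating the spectrum, warm starts and randomization cannot improve the leading constant.

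Case 2 shows that the cost rises in whole multiples. For example, with one product per solve, the tolerance $K^{-0.51}$ is asymptotically as good as an exact solve. The tolerances $K^{-0.49}$ and $K^{-0.26}$ both double the work.

## 7. AN APPLICATION AND SOME REMARKS

The blocks (3.1) occur in a standard problem. Consider $-(au')'=f$ with periodic boundary conditions, discretized on an even number $n$ of points. Let the coefficient $a$ alternate between $1-\sigma$ and $1+\sigma$ from cell to cell, and precondition by the discrete Laplacian. With $(Dx)_j=x_{j+1}-x_j$ and $\Sigma=\operatorname{Diag}((-1)^j)$, this means
$$M=D^TD,\qquad N=\sigma D^T\Sigma D, \tag{7.1}$$
restricted to vectors with zero sum. The spectral radius of $M^{-1}N$ is at most $\sigma$ for every $n$.

For $\phi=2\pi l/n\in(0,\pi/2)$, let $v$ and $w$ have the entries $v_j=e^{ij\phi}$ and $w_j=-i(-1)^je^{ij\phi}$. Direct calculation gives
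$$Mv=4\sin^2(\phi/2)\,v,\qquad Mw=4\cos^2(\phi/2)\,w,$$
$$Nv=2\sigma\sin\phi\;w,\qquad Nw=2\sigma\sin\phi\;v .$$
The real and imaginary parts of these vectors, over all such $l$, are mutually orthogonal and of equal length. Each $l$ therefore supplies two copies of the pair $M_0,N_0$ in (3.1), up to a common scalar factor, with $\chi=\cot(\pi l/n)$.

The condition $\rho d\chi\ge1$ holds for all $l\le(n/\pi)\arctan(\rho d)$, and these $l$ satisfy $\phi<\pi/2$. The radius $R$ in Section 3 does not depend on $\chi$. We may thus apply Lemma 3 to these blocks, taking $G=I$ and $e_0=0$ on their orthogonal complement.

**THEOREM 6** *Let $0<\sigma,\delta<1$ and $\rho=\rho_+(\sigma)$, and suppose that $\nu=\lfloor(n/\pi)\arctan(\rho d)\rfloor\ge1$. For the problem (7.1) there are a fixed linear solver of tolerance $\delta$ and an $e_0\ne0$ such that every flexible Krylov method has $\|e_k\|_M\ge\|e_0\|_M$ for all $k<2\nu$.* □

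For instance, let $\sigma=1/2$ and $n=10^5$. The exact Chebyshev method reduces the error by a factor of $10^6$ in 12 steps. With $\delta=0.1$, the theorem gives 853 steps without any reduction.

Three remarks describe the scope of the results.

1. The lower bounds concern what the test (2.1) guarantees by itself. A particular inner method, such as the conjugate gradient method used in the experiments of Golub and Overton, may behave much better.

2. Minimizing the inner residual does not prevent the stagnation. Inner GMRES, right-preconditioned by $M^{-1}G$, passes (2.1) after one step and returns a multiple of $M^{-1}Gr$. Lemma 3 applies to it unchanged.

3. If the test holds in the norm $\|M^{-1/2}\cdot\|$, a change of variables gives $M=I$, and $K$ disappears from Theorem 1 and from (4.1). This happens automatically when the solver is a fixed *symmetric* matrix $B$ satisfying (2.1). Indeed $I-M^{1/2}BM^{1/2}$ is then symmetric and similar to $I-MB$, so its norm is at most $\delta$.

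## 8. CONCLUSIONS

In the worst case, the dependence on $\sqrt{\kappa(M)}$ in the bound of Golub and Overton is forced by the Euclidean stopping test. For flexible Krylov methods, uniform convergence is possible exactly when $\rho d\sqrt K<1$, and this one formula covers both symmetric and skew-symmetric splittings. More general algorithms can exceed that tolerance. At a fixed tolerance, and with $K^{o(1)}$ products per solve, they need asymptotically $\log\sqrt K/\log(1/\delta)$ solves for each step of the exact method. The inexact Chebyshev method with refinement already achieves this count.

## APPENDIX A

We prove Lemma 4. Revealing a random rotation one vector at a time is a known technique; compare Chewi et al. (2024) and Dereziński, Epperly and Meyer (2026). We give the argument in full because three matrices must be hidden simultaneously. As usual, algorithms are assumed measurable.

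Let $n$ be the order of the given system, let $m=25n(s+p+1)$, and fix a unit vector $f\in\mathbb R^m$. Let $Q$ be a Haar-distributed orthogonal matrix of order $nm$. Present the algorithm with
$$Q(M\otimes I)Q^T,\qquad Q(N\otimes I)Q^T,\qquad Q(B\otimes I)Q^T,\qquad Q(b\otimes f).$$
For every $Q$, this is a system in the same class with a linear solver of tolerance $\delta$. Its solution is $Q(x\otimes f)$.

Fix the random choices of the algorithm, and draw independent standard Gaussian vectors $g_1,\dots,g_{s+p+1}\in\mathbb R^{nm}$. We generate $Q$ during the run. At each stage $Q$ has been revealed on a subspace $V$. Conditionally on the history, it is uniformly distributed among the orthogonal matrices with that restriction. Each of the following two operations preserves this property.

(i) Given a vector $w$ determined by the history, reveal $Qw$ and adjoin $w$ to $V$.

(ii) Given a vector $y$ determined by the history, reveal $Q^Ty$ as follows. Let $y'$ be the component of $y$ orthogonal to $QV$. If $y'=0$, nothing is needed. Otherwise $Q^Ty'$ is uniform on the sphere of radius $\|y'\|$ in $V^\perp$. Generate it by projecting the next unused $g_i$ onto $V^\perp$ and rescaling, and adjoin $g_i$ to $V$. In both cases $Q^Ty\in V$ afterwards.

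Begin with (i) for $b\otimes f$. For each query $y$, apply (ii). Then apply (i) to $(B\otimes I)Q^Ty$ for a solve, or to $(M\otimes I)Q^Ty$ and $(N\otimes I)Q^Ty$ for a product. This determines the answer. Finally apply (ii) to the output $\tilde x$, and generate the rest of $Q$.

Split each $g_i$ into $n$ consecutive vectors in $\mathbb R^m$, and let $\mathcal F$ be the span of all these vectors. The space $\mathbb R^n\otimes\mathcal F$ contains every $g_i$ and is invariant under $X\otimes I$ for every $X$. By induction and the bandwidth assumptions, after $s'$ solves and $p'$ products,
$$V\subset E_{1+\beta s'+p'}\otimes f+\mathbb R^n\otimes\mathcal F .$$
Hence $Q^T\tilde x=y\otimes f+w$, with $y\in E_{1+\beta s+p}$ and $w\in\mathbb R^n\otimes\mathcal F$.

Let $\Pi$ be the orthogonal projector onto $\mathcal F^\perp$. Then $I\otimes\Pi$ annihilates $w$, and it is an orthogonal projector for the inner product defined by $M\otimes I$. Therefore
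$$\|x\otimes f-Q^T\tilde x\|_{M\otimes I}\ge\|x-y\|_M\|\Pi f\|\ge\Delta\,\|x\|_M\,\|\Pi f\| .$$

The distribution of $\mathcal F$ is invariant under rotations, and its dimension is at most $m/25$. So $1-\|\Pi f\|^2$ has expectation at most $1/25$. By Markov's inequality, $\|\Pi f\|<3/4$ with probability at most $16/175<0.1$.

This holds for each outcome of the algorithm's random choices. By Fubini's theorem there is a fixed $Q$ for which the relative error is at least $3\Delta/4$ with probability at least $0.9$ over those choices. □
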